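# Optimal Generators for Densities in Mixed Smooth Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Densities with dominating mixed smoothness can be estimated without the curse of dimensionality in the exponent of the rate. A generative model, however, approximates a map that pushes noise forward to the density. We ask how much mixed smoothness such a map can have, when all maps are allowed to compete. For positive densities in $\mathcal H^\alpha_{mix}$ on the $D$-dimensional torus, with $\alpha\ge2$ and $D\ge 2$, there are three answers. The optimal order is $(\alpha+1)/D$ for invertible maps with the Hölder regularity that Caffarelli's theory provides. It is $\alpha$ for arbitrary maps of $D$ latent variables. It is $\alpha+1/D$ for $D+1$ latent variables, and further variables do not improve it. All three orders are attained, and the last result holds for every $\alpha>1/2$. As an application, for $D\geq3$, a generator that is linear in $O(n^{1/(2\alpha+1)}\log^Dn)$ parameters attains the minimax Wasserstein rate from $n$ samples.

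## 1 Introduction

A generative model represents a distribution as the law of $g(Z)$, where $Z$ is noise and $g$ is called the generator. The usual error analysis has two steps. One exhibits a regular map that generates the target exactly, and one approximates that map by a network or a polynomial. The size of the model is therefore governed by the regularity found in the first step.

The standard choices are the Brenier map (Caffarelli, 1992; Chen et al., 2020), the triangular map (Wang and Marzouk, 2022; Zech and Marzouk, 2022), and the maps of Moser (1965) and Dacorogna and Moser (1990). All are invertible. For densities of isotropic smoothness $s$, the best of them have smoothness $s+1$, which is what the change of variables formula allows. Baptista et al. (2023) point out that optimal approximation rates call for the most regular map available, whichever it is.

Ding et al. (2020) study densities in the mixed smooth Sobolev space $\mathcal H^\alpha_{mix}$. Their hyperbolic cross estimator converges in Wasserstein distance at the rate $n^{-(\alpha+1/D)/(2\alpha+1)}$, up to logarithms, and they transfer this rate to a generative adversarial network (GAN). Their generator comes from Caffarelli's theorem, which sees only isotropic smoothness, and their network has size at least $n^{D/(2\alpha+1)}$. Thus the dimension leaves the sample size and reappears in the generator.

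In this work we ask whether the generator can itself be mixed smooth, and to what order. The answer, shown in Table 1, depends on invertibility and on the number of latent variables.

| Reference | Generator | Latent variables | Order of mixed smoothness |
|---|---|---|---|
| Implied by the Hölder bound in Ding et al. (2020) | Brenier map | $D$ | any $r<(\alpha+\frac12)/D$ |
| Theorem 3, $\alpha>1$ | invertible and $C^{1+\gamma}$, $\frac\alpha2<\gamma<\alpha-\frac12$ | $D$ | exactly $(\alpha+1)/D$ |
| Theorem 2, $\alpha\ge2$ | arbitrary | $D$ | exactly $\alpha$ |
| Theorem 1, $\alpha>\frac12$ | arbitrary | any $m\ge D+1$ | exactly $\alpha+1/D$ |

*Table 1: Mixed smoothness available for the generator of every positive density in $\mathcal H^\alpha_{mix}$.*

Two lines of earlier work are close to ours. Gottschalk et al. (2025) show that a diffeomorphism preserving mixed regularity under composition is diagonal up to a permutation. That result concerns the action of a map on all functions, whereas we study the regularity of the map itself, given one density. Extra latent variables were proposed by Dupont et al. (2019) and Huang et al. (2020) to make flows more expressive, and Koehler et al. (2021) prove depth lower bounds for invertible networks. To our knowledge, the optimal orders in Table 1 have not been determined before. Our contributions are as follows.

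- With one extra latent variable, we construct a generator that has more mixed smoothness than the density, and we show that its order is optimal for any number of latent variables.
- With $D$ latent variables, we show that the optimal order is $\alpha$ and that covering maps attain it. The extra variable is therefore necessary for the first result.
- We show that invertible hyperbolic cross generators with bounded $C^{1+\gamma}$ norm suffer the curse of dimensionality, for every $\gamma>0$ and however they are chosen.
- We reduce the generator size in the Wasserstein GAN of Ding et al. (2020) from at least $n^{D/(2\alpha+1)}$ to $n^{1/(2\alpha+1)}\log^Dn$.

Section 2 fixes notation and Section 3 defines the generator classes. Section 4 states the main results, Section 5 applies them to GANs, and Section 6 concludes. All proofs are in the Supplementary.

## 2 Preliminaries

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb N=\{0,1,\dots\}$, $[D]=\{1,\dots,D\}$, $e(t)=\exp(2\pi\mathrm it)$ and $\langle t\rangle=1\vee|t|$. We assume $D\ge2$ throughout. The uniform law on $\mathbb T^m$ is $\mu_m$, and $g\#\mu_m$ is its pushforward by $g$. We identify a density with its law. For $a\in\mathbb N^D$, put $|a|=\sum_ja_j$. Constants in $\lesssim$ may depend on $D$ and on the smoothness parameters.

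**Hölder spaces.** $C^s$ is the Hölder space of order $s$, and $H^s$ is the isotropic Sobolev space. The Wasserstein distance is the integral probability metric
$$W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}\int_{\mathbb T^D}f\,d(P-Q).$$
We also use it for signed measures of total mass one.

**Mixed smooth Sobolev spaces.** The space $\mathcal H^r_{mix}(\mathbb T^m)$ has the norm
$$\|f\|^2_{\mathcal H^r_{mix}}=\sum_{\xi\in\mathbb Z^m}|\hat f(\xi)|^2\prod_{j=1}^m\langle\xi_j\rangle^{2r}.$$
Clearly $H^{rm}\subset\mathcal H^r_{mix}\subset H^r$. The Cauchy–Schwarz inequality gives $\mathcal H^r_{mix}\subset C^\gamma$ for $0<\gamma<r-\frac12$.

For $\alpha>\frac12$, let $\mathcal P^\alpha$ be the set of strictly positive probability densities in $\mathcal H^\alpha_{mix}(\mathbb T^D)$. It is an open subset of a closed hyperplane, hence a Baire space. Let $\mathcal P^\alpha(L,c)$ consist of those $p\in\mathcal P^\alpha$ with $\|p\|_{\mathcal H^\alpha_{mix}}\le L$ and $p\ge c$, where $0<c<1<L$.

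## 3 Hyperbolic Cross Generators

**Definition 1.** A *generator with $m$ latent variables* is a map
$$g(z)=Az+u(z)\pmod{\mathbb Z^D},\qquad A\in\mathbb Z^{D\times m},\quad u:\mathbb T^m\to\mathbb R^D .$$
It is a *generator of $p$* if $g\#\mu_m=p$. It belongs to a function space if $u$ does, and its norm there is $|A|+\|u\|$.

Every continuous map $\mathbb T^m\to\mathbb T^D$ has this form.

The hyperbolic cross $\Gamma_N^m=\{\xi\in\mathbb Z^m:\prod_j\langle\xi_j\rangle\le N\}$ has $\asymp N\log^{m-1}N$ elements. We use two classes built on it.

1. $\mathcal G_N$ consists of the generators $g(z,t)=z+u(z,t)$ on $\mathbb T^D\times\mathbb T$ for which $u$ has spectrum in $\Gamma_N^{D+1}$.
2. $\mathcal G_N^{inv}(\gamma,B)$ consists of the injective generators on $\mathbb T^D$ for which $u$ has spectrum in $\Gamma_N^D$ and $\|g\|_{C^{1+\gamma}}\le B$.

If $g$ and $g'$ have the same linear part, feeding them the same noise gives
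$$W_1(g\#\mu_m,g'\#\mu_m)\le\|u-u'\|_2.\tag{1}$$
Hence truncating a generator in $\mathcal H^r_{mix}$ to $\Gamma_N^m$ changes its law by $O(N^{-r})$.

## 4 Optimal Smoothness of Generators

We first allow an extra latent variable.

**Theorem 1.** *Let $\alpha>\frac12$.*

*(i) Every $p\in\mathcal P^\alpha(L,c)$ has a generator $g(z,t)=z+u(z,t)$ on $\mathbb T^D\times\mathbb T$ with*
$$\|u\|_{\mathcal H^{\alpha+1/D}_{mix}}\le C(D,\alpha,L,c).$$
*Moreover, $g\in C^{1+\gamma}$ for all $0<\gamma<\alpha-\frac12$, and each $g(\cdot,t)$ is a diffeomorphism.*

*(ii) For all $p$ in a residual subset of $\mathcal P^\alpha$, no generator of $p$, with any number of latent variables, lies in $\mathcal H^r_{mix}$ for any $r>\alpha+1/D$.*

The construction sorts the frequencies of $p$ by the shape of their dyadic box. On a single shape, mixed smoothness $\alpha$ is isotropic smoothness $\alpha D$ after a dilation of the axes, and a shear gains one derivative. The extra variable gives each shape its own interval of $t$, so that different shapes do not interact.

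Without the extra variable, the gain of $1/D$ is lost.

**Theorem 2.** *Let $\alpha\ge2$.*

*(i) Every $p\in\mathcal P^\alpha$ has a generator in $\mathcal H^\alpha_{mix}(\mathbb T^D)$, which is a covering map.*

*(ii) There is $p\in\mathcal P^\alpha$ with no generator in $\mathcal H^r_{mix}(\mathbb T^m)$ for any $m\le D$ and $r>\alpha$.*

Invertibility costs much more. For $\gamma>0$, put $M_\gamma=1\vee\lfloor\alpha/\gamma\rfloor$. This number does not depend on $D$, and it equals $1$ when $\gamma>\alpha/2$.

**Theorem 3.** *Let $\alpha>\frac12$.*

*(i) Let $p\in\mathcal P^\alpha$ and $0<\gamma<\alpha-\frac12$. Then $p$ has a generator that is a diffeomorphism in $C^{1+\gamma}\cap\mathcal H^{(\alpha+1)/D}_{mix}$. For some $B$,*
$$\inf_{g\in\mathcal G_N^{inv}(\gamma,B)}W_1(g\#\mu_D,p)=O\big(N^{-(\alpha+1)/D}\big).$$

*(ii) There are densities $p\in\mathcal P^\alpha$, arbitrarily close to $1$ in $\mathcal H^\alpha_{mix}$, with the following properties. For all $\gamma,B>0$ and $\sigma>M_\gamma(\alpha+1)/D$,*
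$$\inf_{g\in\mathcal G_N^{inv}(\gamma,B)}W_1(g\#\mu_D,p)\ge N^{-\sigma}\quad\text{for all large }N.\tag{2}$$
*If an injective generator of $p$ lies in $\mathcal H^r_{mix}(\mathbb T^D)$, then $r\le\frac\alpha D+\frac32$. If it also lies in $C^{1+\gamma}$, then $r\le M_\gamma(\alpha+1)/D$.*

**Remark 1.** The lower bound rests on two incompatible requirements. To create roughness along the axis $x_i$, the component $g_i$ of a very smooth generator must ignore some latent variable. To create generic dependence between the coordinates, some component must use all of them. A non-injective map can meet the two requirements on different sheets.

## 5 Application to GANs

Let $X_1,\dots,X_n$ be independent samples from $p$. Following Ding et al. (2020), we train against the truncated hyperbolic cross estimator
$$\tilde p_n(x)=\sum_{\xi\in\Gamma_N^D}\Big(\frac1n\sum_{l=1}^ne(-\xi\cdot X_l)\Big)e(\xi\cdot x).$$
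Let $\hat g_n\in\mathcal G_N$ minimize $W_1(g\#\mu_{D+1},\tilde p_n)$ to within $1/n$.

**Theorem 4.** *Let $D\ge3$, $\alpha>\frac12$ and $N\asymp n^{1/(2\alpha+1)}$. Then $\mathcal G_N$ is an affine space of dimension $O(n^{1/(2\alpha+1)}\log^Dn)$, and*
$$\sup_{p\in\mathcal P^\alpha(L,c)}\mathbb E\,W_1(\hat g_n\#\mu_{D+1},p)\le C(D,\alpha,L,c)\,n^{-\frac{\alpha+1/D}{2\alpha+1}}.$$
*This is the minimax rate over $\mathcal P^\alpha(L,c)$.*

The exponent of $n$ is due to Ding et al. (2020). The absence of logarithms is an effect familiar from energy-norm sparse grids (Bungartz and Griebel, 1999). The new point is the small, linearly parametrized generator.

**Remark 2.** For $\gamma>\alpha/2$, inequality (2) shows that an estimator with values in $\mathcal G_N^{inv}(\gamma,B)$ can attain this rate only if
$$N\ge n^{\frac{\alpha D+1}{(\alpha+1)(2\alpha+1)}-o(1)}.$$
One extra latent variable thus divides the exponent of the model size by at least $(\alpha D+1)/(\alpha+1)$.

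**Remark 3.** Through (1), Theorem 1 turns any $L^2$ approximation theorem for mixed smooth functions into one for distributions. For example, Yang and Fan (2026) approximate $\mathcal H^r_{mix}$ by ReLU networks of width $W$ and depth $H$ with error $(WH)^{-2r}$, up to logarithms. The same error then holds in $W_1$ on $\mathcal P^\alpha(L,c)$, with $r=\alpha+1/D$.

## 6 Conclusions

We determined the best mixed smoothness of a generator for positive densities in $\mathcal H^\alpha_{mix}$. Regular invertible maps lose a factor of order $D$, covering maps lose nothing, and maps with one extra latent variable gain $1/D$.

Our setting is periodic, and the constants depend on $D$. We have not determined the optimal order for $D$ latent variables when $\alpha<2$. For injective maps with no Hölder assumption, we locate it only between $(\alpha+1)/D$ and $\alpha/D+3/2$.

# Supplementary

## A Auxiliary Lemmas

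The first lemma bounds the inverse of a map by the telescoping method of Meyer (1981). We need it on an arbitrary rectangular torus. There $L^2$ is taken with respect to the uniform probability measure, and $\|f\|_{H^s}^2=\sum_\zeta\langle|\zeta|_\infty\rangle^{2s}|\hat f(\zeta)|^2$, with $\zeta$ in the dual lattice.

**Lemma A.1.** *Let $v=\sum_{\ell\ge0}\delta_\ell$ converge uniformly, where the vector field $\delta_\ell$ has spectrum in $\{|\zeta|_\infty\le B2^\ell\}$. Suppose that all the maps*
$$F_{\ell,t}=\mathrm{id}+\sum_{k<\ell}\delta_k+t\delta_\ell,\qquad \ell\ge0,\ 0\le t\le1,$$
*are $B$-bi-Lipschitz diffeomorphisms. Then for $s>0$,*
$$\|(\mathrm{id}+v)^{-1}-\mathrm{id}\|_{H^s}^2\le C(D,s,B)\sum_\ell2^{2\ell s}\|\delta_\ell\|_2^2 .$$
*The constant does not depend on the periods.*

*Proof.* Let $G_{\ell,t}=F_{\ell,t}^{-1}$. Then $(\mathrm{id}+v)^{-1}-\mathrm{id}=\sum_\ell f_\ell$, where
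$$f_\ell=G_{\ell,1}-G_{\ell,0}=-\int_0^1\big((\nabla F_{\ell,t})^{-1}\delta_\ell\big)\circ G_{\ell,t}\,dt .$$
By Bernstein's inequality, the derivatives of each order $k\ge1$ of $2^\ell F_{\ell,t}(2^{-\ell}\cdot)$ are bounded in terms of $k,D,B$. The same then holds for its inverse. The chain rule, Bernstein's inequality in $L^2$ and a change of variables give $\|f_\ell\|_{H^k}\lesssim2^{\ell k}\|\delta_\ell\|_2$ for every integer $k\ge0$.

Fix $k>s$, and let $\Pi_j$ project on the $j$th dyadic shell of frequencies. Then
$$2^{js}\|\Pi_jf_\ell\|_2\lesssim\min\{2^{(j-\ell)s},2^{(j-\ell)(s-k)}\}\,2^{\ell s}\|\delta_\ell\|_2 .$$
Young's inequality for sequences completes the proof. ∎

We mostly invert shears. Fix a coordinate $i$, with unit vector $\mathbf e_i$. For a scalar $v\in C^1$ with $1+\partial_iv>0$, define $\mathcal Iv$ by
$$(\mathrm{id}+v\mathbf e_i)^{-1}=\mathrm{id}+(\mathcal Iv)\mathbf e_i .$$
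Then $\mathcal I\mathcal Iv=v$, and $\mathrm{id}+v\mathbf e_i$ pushes the uniform law to the density $1+\partial_i\mathcal Iv$. The identity $\mathcal Iv(z)=-v(z+\mathcal Iv(z)\mathbf e_i)$ gives
$$\|\mathcal Iv-\mathcal Iv'\|_\infty\le2\|v-v'\|_\infty\qquad\text{if }|\partial_iv|\le\tfrac12 .\tag{A.1}$$

**Lemma A.2.** *A $C^1$ generator $g:\mathbb T^D\to\mathbb T^D$ of a bounded density $p$ is a local diffeomorphism, and hence a covering with $|\det A|$ sheets.*

*Proof.* The image of $g$ is not a null set, so $\det\nabla g\ne0$ somewhere. For a small ball $U$ around any such point,
$$|U|\le\int_{g(U)}p\le\|p\|_\infty\int_U|\det\nabla g| .$$
So $|\det\nabla g|$ takes no value in $(0,1/\|p\|_\infty)$. By connectedness it never vanishes. ∎

The next lemma drives the lower bounds in Theorems 2 and 3. Fix a smooth even function $\vartheta$ with $1_{[-1,1]}\le\vartheta\le1_{[-2,2]}$. For $K\ge2$ and $0<\varepsilon<1$, put $\lambda=K^{1-\varepsilon}$, and let $L_j$ be the Fourier multiplier $\vartheta(\xi_j/\lambda)$. A generator on $\mathbb T^D$ splits as
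$$g=\bar g+\sum_{\emptyset\ne S\subset[D]}u_S,\qquad\bar g=Az+L_1\cdots L_Du,\qquad u_S=\prod_{j\in S}(1-L_j)\prod_{j\notin S}L_j\,u .$$
For $r>\frac12$, the inequalities of Jackson, Bessel and Cauchy–Schwarz give respectively
$$\|u_S\|_\infty\lesssim\lambda^{-1-\gamma}\|u\|_{C^{1+\gamma}},\quad\|u_S\|_2\le\lambda^{-r|S|}\|u\|_{\mathcal H^r_{mix}},\quad\|u_S\|_\infty\lesssim\lambda^{-(r-\frac12)|S|}\|u\|_{\mathcal H^r_{mix}}.\tag{A.2}$$

**Lemma A.3.** *Let $\kappa,\chi\in C^\infty(\mathbb T^D)$, $i\in[D]$ and $\emptyset\ne J\subset[D]$. Suppose that $\|g\|_{C^{1+\gamma}}\le B$, and that $|\partial_jg_i|\ge1/B$ on $\operatorname{supp}\kappa$ for all $j\in J$. Then for all integers $M,Q\ge1$ and $k$, with $K=|k|\ge2$,*
$$\Big|\int\kappa\,\chi(g)\,e(kg_i)\Big|\lesssim K^{-Q}+\sum_{q=1}^MK^q\sum_{S_1\cup\dots\cup S_q\supset J}\int\prod_{l=1}^q|u_{S_l}|+K^{M+1}\int|g-\bar g|^{M+1}.$$
*The constant depends only on $D,\kappa,\chi,\gamma,B,\varepsilon,M,Q$.*

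*Proof.* Let $\varphi(x)=\chi(x)e(kx_i)$, so that $|\nabla^q\varphi|\lesssim K^q$. Expand $\varphi(g)$ about $\bar g$ to order $M$. The remainder gives the last term. The other terms are multiples of
$$\int\kappa\,\nabla^q\varphi(\bar g)[u_{S_1},\dots,u_{S_q}],\qquad0\le q\le M .$$
Those with $\bigcup_lS_l\supset J$ give the middle term.

For any remaining term, choose $j\in J\setminus\bigcup_lS_l$. Then $\nabla\bar g$ and all the $u_{S_l}$ have spectrum in $\{|\xi_j|\le2\lambda\}$. By Bernstein's inequality the integrand is $b\,e(k\bar g_i)$, where $b$ is supported in $\operatorname{supp}\kappa$ and
$$|\partial_j^\nu b|\lesssim K^q\lambda^\nu,\qquad|\partial_j^{\nu+1}\bar g_i|\lesssim\lambda^\nu\qquad(\nu\ge0).$$
For large $K$ we have $|\partial_j\bar g_i|\ge1/(2B)$ on $\operatorname{supp}\kappa$, because $\nabla g$ is Hölder continuous. Integrating by parts $\nu$ times in $z_j$ bounds the term by $K^q(\lambda/K)^\nu=K^{q-\varepsilon\nu}$. Take $\nu$ large. ∎

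## B Proof of Theorem 1

### B.1 Construction

Put $r=\alpha+1/D$ and $s=rD$. Fix $\alpha_0\in(\frac12,\alpha)$ and put $s_0=\alpha_0D+1$. Write $p=p_0+h$, where $h$ contains the frequencies with $|\xi|_\infty>R$. The number $R\ge2$ will depend only on $D,\alpha,L,c$. We have
$$\|h\|_\infty\lesssim\|h\|_{\mathcal H^{\alpha_0}_{mix}}\le LR^{\alpha_0-\alpha},$$
so we may assume $p_0\ge c/2$.

**Step 1: shapes.** For a frequency $\xi$, let $k_j=\lfloor\log_2\langle\xi_j\rangle\rfloor$ and $\ell=\min_jk_j$. The *shape* of $\xi$ is $a=(k_j-\ell)_{j\in[D]}$. Write $h=\sum_ah_a$ by shape, and put $V=2^{|a|}$. Choose $i=i(a)$ with $a_i$ maximal. Some entry of $a$ is zero, so
$$a_i\ge|a|/(D-1).\tag{B.1}$$

Fix $a$, and pass to the variables $y_j=2^{a_j}x_j$ on the torus with periods $2^{a_j}$. The frequencies become $\zeta_j=2^{-a_j}\xi_j$. On the spectrum of $h_a$ we have $k_i\ge1$, and
$$2^\ell\le|\zeta_i|\le|\zeta|_\infty<2^{\ell+1},\qquad\prod_j\langle\xi_j\rangle\ge V2^{\ell D}.$$
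Therefore $H=\partial_{y_i}^{-1}h_a$ satisfies
$$\|H\|_{H^s}\lesssim LV^{-\alpha},\qquad\|H\|_{H^{s_0}}\lesssim LR^{\alpha_0-\alpha}V^{-\alpha_0}.\tag{B.2}$$

The dual lattice has $V$ points per unit cube, and $s_0>D/2+1$. Hence $\sum_\zeta|\zeta||\hat v(\zeta)|\lesssim V^{1/2}\|v\|_{H^{s_0}}$. Apply Lemma A.1 to the dyadic shells of $v\mathbf e_i$. We obtain $\varepsilon_0>0$ and $C_0\ge1$, independent of $a$, such that
$$\|v\|_{H^{s_0}}\le\varepsilon_0V^{-1/2}\ \Longrightarrow\ |\nabla v|\le\tfrac12\ \text{ and }\ \|\mathcal Iv\|_{H^\sigma}\le C_0\|v\|_{H^\sigma}\ \text{ for }\sigma\in\{s_0,s\}.\tag{B.3}$$

**Step 2: one interval for each shape.** Let $\tau_a=c'(1+|a|)^{-D-1}$, with $c'$ chosen so that $\sum_a2\tau_a\le c/4$. Choose smooth functions $0\le\eta_a\le1$ with disjoint supports in $[0,c/4]$, all obtained from one function by translation and dilation. We require that $\eta_a=1$ on an interval of length $\tau_a$, and that the rest $E_a$ of its support has measure $\tau_a/(8C_0^2)$.

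We look for $v$ with
$$\int_{\mathbb T}\mathcal I(\eta_a(t)v)\,dt=H.\tag{B.4}$$
In terms of $w=\mathcal Iv$, this reads
$$w=\Psi w:=\tau_a^{-1}H-\tau_a^{-1}\int_{E_a}\mathcal I\big(\eta_a(t)\,\mathcal Iw\big)\,dt .$$
Let $\mathcal K$ be the set of real $w$ with $\|w\|_{H^\sigma}\le2\tau_a^{-1}\|H\|_{H^\sigma}$ for both $\sigma=s_0$ and $\sigma=s$. By Fatou's lemma it is complete in the supremum norm.

The numbers $\tau_a^{-1}V^{1/2-\alpha_0}$ are bounded. By (B.2), one choice of $R$ therefore gives
$$2C_0\tau_a^{-1}\|H\|_{H^{s_0}}\le\varepsilon_0V^{-1/2}\quad\text{for all }a .$$
For $w\in\mathcal K$, (B.3) now applies both to $w$ and to $\eta_a(t)\mathcal Iw$. It gives $\|\Psi w\|_{H^\sigma}\le\frac54\tau_a^{-1}\|H\|_{H^\sigma}$, so $\Psi$ maps $\mathcal K$ into itself. By (A.1), used twice, $\Psi$ has Lipschitz constant at most $4/(8C_0^2)\le\frac12$ in the supremum norm. Its fixed point yields a solution $v$ of (B.4) with
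$$|\nabla v|\le\tfrac12,\qquad\|v\|_{H^s}\lesssim L\tau_a^{-1}V^{-\alpha}.$$

In the original variables the displacement is $v_a(x)=2^{-a_i}v(y)$. Since $\prod_j\langle\xi_j\rangle\le V\langle|\zeta|_\infty\rangle^D$, inequality (B.1) gives
$$\|v_a\|_{\mathcal H^r_{mix}}\le2^{-a_i}V^r\|v\|_{H^s}\lesssim L\tau_a^{-1}2^{-a_i}V^{1/D}\le L\tau_a^{-1}2^{-\frac{|a|}{D(D-1)}}.\tag{B.5}$$
Similarly, for $0<\gamma<\alpha-\frac12$,
$$\|v_a\|_{C^{1+\gamma}}\lesssim2^{\gamma a_i}V^{1/2}\|v\|_{H^s}\lesssim L\tau_a^{-1}2^{-(\alpha-\frac12-\gamma)|a|}.\tag{B.6}$$

**Step 3: the smooth part.** For $0\le\theta\le1+c/2$, the density $\rho_\theta=1+\theta(p_0-1)$ is at least $c^2/4$. Following Moser (1965), let $\Phi_\theta$ be the flow of the field $-\rho_\theta^{-1}\nabla\Delta^{-1}(p_0-1)$, with $\Phi_0=\mathrm{id}$. The continuity equation gives $\Phi_\theta\#\mu_D=\rho_\theta$. Since $p_0$ is a trigonometric polynomial of degree at most $R$, each derivative of $\Phi$ is bounded in terms of $D,\alpha,L,c$.

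Choose a smooth $\eta$ on $\mathbb T$ that vanishes on $[0,c/4]$ and satisfies $0\le\eta\le1+c/2$ and $\int\eta=1$. Define
$$g(z,t)=\Phi_{\eta(t)}(z)+\sum_a\eta_a(t)\,v_a(z)\,\mathbf e_{i(a)} .$$
For each $t$, at most one of $\eta(t)$ and the $\eta_a(t)$ is nonzero, so $g(\cdot,t)$ is a diffeomorphism. Averaging the densities of $g(\cdot,t)\#\mu_D$ over $t$ and using (B.4), we get
$$g\#\mu_{D+1}=1+(p_0-1)+\sum_ah_a=p .$$

The mixed norm of $\eta_a(t)v_a(z)$ is the product of the norms of the two factors. Every $C^k$ norm of $\eta_a$ grows polynomially in $|a|$. By (B.5) and (B.6), the series converges in $\mathcal H^r_{mix}$, with the stated bound, and in $C^{1+\gamma}$. ∎

### B.2 Optimality

We compare metric entropies. Fix $m$, $A$, $B$ and $r>\alpha+1/D$. Let $\mathcal E$ be the set of laws of the generators $Az+u$ with $\|u\|_{\mathcal H^r_{mix}}\le B$. Truncate $u$ to $\Gamma^m_N$ with $N\asymp\epsilon^{-1/r}$, and discretize the coefficients. By (1), the $\epsilon$-entropy of $\mathcal E$ in $W_1$ is $O(\epsilon^{-1/r}\log^m(1/\epsilon))$.

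Take a nonzero $b\in C_c^\infty((0,1)^D)$ with zero mean. Any ball in $\mathcal P^\alpha$ with center $p$ contains, for a small $\delta>0$ and all integers $K\ge1$, the densities
$$p+\delta K^{-\alpha D}\sum_{j\in\{0,\dots,K-1\}^D}\omega_j\,b(Kx-j),\qquad\omega_j=\pm1.\tag{B.7}$$
Indeed, the sum has $H^{\alpha D}$ norm $O(K^{\alpha D})$, by interpolation between integer orders.

The Varshamov–Gilbert bound provides $\exp(c_1K^D)$ sign patterns, any two of which differ in at least $K^D/8$ places. Testing against $K^{-1}\sum_j(\omega_j-\omega_j')b(Kx-j)$ shows that the corresponding densities are at distance $\gtrsim\delta K^{-\alpha D-1}$ in $W_1$.

Since $(\alpha D+1)/r<D$, the $W_1$-closure of $\mathcal E$ contains no ball of $\mathcal P^\alpha$. So $\mathcal E\cap\mathcal P^\alpha$ is nowhere dense. Take the union over $m$, $A$, integer $B$ and rational $r$. ∎

## C Proof of Theorem 2

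### C.1 Construction

We first show that a shear can be inverted without loss if it acts in the direction of the lowest frequency. On $\mathbb T^d$, write $x=(x_1,x')$ and put
$$\|H\|_*^2=\sum_\xi|\hat H(\xi)|^2\langle\xi_1\rangle^{2\alpha+2}\prod_{j=2}^d\big(\langle\xi_1\rangle+|\xi_j|\big)^{2\alpha}.$$

**Lemma C.1.** *Let $\alpha>\frac32$. If $H$ is real and $\|H\|_*$ is small enough, then $\mathcal IH\in\mathcal H^\alpha_{mix}(\mathbb T^d)$, where the shear acts on $x_1$.*

*Proof.* Let $X=\mathcal H^\alpha_{mix}(\mathbb T^{d-1})$, with $X=\mathbb C$ if $d=1$. For an integer $k\ge1$, let $X_k$ be the same space with the weight $\prod_{j\ge2}(1+|\xi_j|/k)^\alpha$. Then $\|f\|_X\le k^{\alpha(d-1)}\|f\|_{X_k}$. We need two facts, both uniform in $k$.

(a) $\|f_1f_2\|_{X_k}\lesssim k^{(d-1)/2}\|f_1\|_{X_k}\|f_2\|_{X_k}$.

(b) For real $f$ in a bounded subset of $X$, multiplication by $e(kf)$ is bounded on $X_k$.

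Let $Y$ be the Hilbert tensor product of $d-1$ copies of $H^\alpha(-1,1)$. Both $X$ and $Y$ are Banach algebras (Nguyen and Sickel, 2017). The usual localization of $H^\alpha$ in one variable is an equivalence of Hilbert norms, so it tensorizes:
$$\|f\|_{X_k}^2\asymp k^{-(d-1)}\sum_{\nu\in(\mathbb Z/k\mathbb Z)^{d-1}}\big\|f\big((\nu+\cdot)/k\big)\big\|_Y^2 .$$
This proves (a).

For (b), consider first one variable. Since $\alpha-1>\frac12$, the norm of $f'((\nu+\cdot)/k)$ in $H^{\alpha-1}(-1,1)$ is $O(\|f\|_{H^\alpha})$. So the operators $f\mapsto f((\nu+\cdot)/k)$ and $f\mapsto f(\nu/k)$, from $H^\alpha(\mathbb T)$ to $H^\alpha(-1,1)$, are bounded and differ by $O(1/k)$. Their tensor products also differ by $O(1/k)$. Each local piece of $e(kf)$ is therefore a unimodular constant times the exponential of a bounded element of $Y$. This proves (b).

The Fourier coefficients of $\mathcal IH$ in the first variable are $-\int H\,dx_1\in X$ for $k=0$, and otherwise
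$$\frac{E_k}{2\pi\mathrm ik},\qquad E_k=\int_{\mathbb T}e\big(-k(x_1+H(x_1,\cdot))\big)\,dx_1 .$$
It suffices to prove $\|E_k\|_X\lesssim k^{-\alpha+1/4}$ for $k\ge1$. Let $\lambda=k^{1-\varepsilon}$ and write $H=H_0+H_1$, where $H_0$ contains the frequencies with $|\xi_1|\le\lambda$.

Uniformly in $x_1$, we have $\|H_0\|_X\lesssim\|H\|_*$ and $\|\partial_1^{q+1}H_0\|_X\lesssim\lambda^q\|H\|_*$ for $q\ge0$. In particular, $1+\partial_1H_0$ has a bounded inverse in $X$. By (b), $\|e(-kH_0)\|_X\lesssim k^{\alpha(d-1)}$. Integrating by parts $q$ times gives
$$\Big\|\int e(-k(x_1+H_0))\,dx_1\Big\|_X\lesssim k^{\alpha(d-1)}(\lambda/k)^q,$$
which is $O(k^{-\alpha})$ for large $q$.

The definition of $\|\cdot\|_*$ and the Cauchy–Schwarz inequality give
$$\int\|H_1\|_{X_k}\,dx_1\lesssim\lambda^{-\alpha d-1},\qquad\sup_{x_1}\|H_1\|_{X_k}\lesssim\lambda^{-\alpha d-1/2}.$$
For small $\varepsilon$, the second bound is $O(k^{-(d+1)/2})$. By (a) and the exponential series, $\|e(-kH_1)-1\|_{X_k}\lesssim k\|H_1\|_{X_k}$. Now (b) yields
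$$\Big\|\int e(-k(x_1+H_0))\big(e(-kH_1)-1\big)\,dx_1\Big\|_X\lesssim k^{\alpha(d-1)+1}\lambda^{-\alpha d-1}=k^{-\alpha+\varepsilon(\alpha d+1)}.$$
Taking $\varepsilon$ small completes the proof. ∎

Let $p\in\mathcal P^\alpha(L,c)$, and write $p=p_0+h$ as in Section B.1. For an integer $T$, we construct a diffeomorphism $F$ of $(\mathbb R/T\mathbb Z)^D$ with $F^{-1}-\mathrm{id}\in\mathcal H^\alpha_{mix}$ and
$$T^{-D}\sum_{k\in(\mathbb Z/T\mathbb Z)^D}\det\nabla F(x+k)=p(x).\tag{C.1}$$
Then $g(z)=F^{-1}(Tz)\bmod\mathbb Z^D$ is the required generator.

**Step 1: the smooth part.** A *label* is a pair $b=(S,i)$ with $i\in S\subset[D]$. Give the labels disjoint closed intervals $I_b$ of length $3$ inside $(0,T_0)$, where $T_0$ depends only on $D$. Choose smooth $\phi_b\ge0$, supported in the interior of $I_b$, with $\sum_{k\in\mathbb Z}\phi_b(\cdot+k)=1$.

If $T$ is large in terms of $D$ and $c$, there is $\omega\in C_c^\infty((T_0,T))$ with
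$$\omega\ge0,\qquad\omega^D\le1+c/2,\qquad\sum_{k\in\mathbb Z}\omega(\cdot+k)=T .$$
A multiple of a sum of consecutive translates of one $\phi_b$ will do. Fix this $T$, and put $\rho=1+(p_0-1)\prod_j\omega(x_j)$.

Then $\rho\ge c^2/4$, and $\rho-1$ has zero integral and compact support in the box $(T_0,T)^D$. By Moser (1965), there is a smooth diffeomorphism $F_0$ with $\det\nabla F_0=\rho$ that is the identity outside a compact subset of this box. The average of $\rho-1$ over integer translates is $p_0-1$.

**Step 2: the rough part.** For $\emptyset\neq S\subset[D]$, let $h_S$ be the part of $h$ whose frequencies have support exactly $S$. Define $f_S(x_S)$ by induction on $|S|$ from the moment–cumulant relations
$$h_S=\sum_{\pi\text{ partition of }S}\ \prod_{S'\in\pi}f_{S'}.\tag{C.2}$$
The products are tensor products. Hence the frequencies of $f_S$ have support exactly $S$, and $\|f_S\|_{\mathcal H^\alpha_{mix}}\to0$ as $R\to\infty$.

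Split $f_S=\sum_{i\in S}f_{(S,i)}$ according to the first $i\in S$ that minimizes $|\xi_i|$. For $b=(S,i)$, put
$$H_b(x_S)=T^{|S|}\,\partial_i^{-1}f_b(x_S)\prod_{j\in S}\phi_b(x_j).$$
With $i$ in the role of the first coordinate, $\|\partial_i^{-1}f_b\|_*\lesssim\|f_b\|_{\mathcal H^\alpha_{mix}}$. Shifting $\xi$ by $\zeta$ changes the weight in $\|\cdot\|_*$ by at most a polynomial factor in $\zeta$, so multiplication by a smooth function is bounded for this norm. Dilation by $T$ is bounded too. For $R$ large, we therefore have $|\partial_iH_b|\le\frac12$, and Lemma C.1, applied after rescaling to the unit torus, gives $\mathcal IH_b\in\mathcal H^\alpha_{mix}$.

**Step 3: assembly.** Define
$$F(x)=F_0(x)+\sum_{b=(S,i)}H_b(x_S)\,\mathbf e_i .$$
Call $b=(S,i)$ *active* at $x$ if $x_S\in I_b^S$. No label is active in $(T_0,T)^D$. Labels active at the same point have disjoint sets $S$, because the intervals are disjoint. Each active label moves only its own block $x_S$, by a diffeomorphism of $I_b^S$. Hence $F$ preserves the set of active labels and is a diffeomorphism, with
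$$F^{-1}(z)=F_0^{-1}(z)+\sum_b\mathcal IH_b(z_S)\,\mathbf e_i,\qquad\det\nabla F=\rho-1+\prod_b(1+\partial_iH_b).$$
The first formula gives the required smoothness.

Expand the product in the second formula. Only families of labels with disjoint sets contribute, and the average of $\partial_iH_b$ over integer translates is $f_b$. By (C.2), the left side of (C.1) equals $p_0+\sum_Sh_S=p$. ∎

### C.2 Optimality

Let $(b_\ell)_{\ell\ge1}$ list the real trigonometric basis of $\mathbb T^{D-1}$, normalized in $\mathcal H^\alpha_{mix}$, with every element repeated infinitely often. For small $\delta>0$, the density
$$p(x)=1+\delta\sum_{\ell\ge1}\ell^{-1}2^{-\alpha\ell}\cos(2\pi2^\ell x_1)\,b_\ell(x')$$
lies in $\mathcal P^\alpha$. Suppose that it has a generator $g\in\mathcal H^r_{mix}(\mathbb T^m)$ with $m\le D$ and $r>\alpha\ge2$. Then $g\in C^{3/2}$. If $m<D$, its image is a null set. So $m=D$, and $g$ is a covering by Lemma A.2.

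Take an evenly covered open box $V=V_1\times V'$, with sheets $U_1,\dots,U_\nu$. After shrinking $V$ finitely many times, we may assume that each sheet lies in a box on which each $\partial_jg_1$ vanishes either everywhere or nowhere. Call a sheet *simple* if exactly one of these derivatives is nonzero.

For $\chi\in C_c^\infty(V)$, write
$$P_\chi(x_1):=\int\chi p\,dx'=\sum_{q=1}^\nu P_{\chi,q}(x_1),$$
where $P_{\chi,q}$ is the pushforward of $1_{U_q}\chi(g)\,dz$ by $g_1$. Let $\mathcal A$ be the space of functions on $\mathbb T$ with $\hat f(k)=O(\langle k\rangle^{-r})$. It is an algebra and contains $H^r(\mathbb T)$.

**Sheets that are not simple.** Apply Lemma A.3 with $M=1$, with $J$ consisting of two indices for which $\partial_jg_1\neq0$, and with $\kappa\in C_c^\infty(U_q)$ equal to one on $U_q\cap g^{-1}(\operatorname{supp}\chi)$. By the second bound in (A.2),
$$|\hat P_{\chi,q}(k)|\lesssim K^{-Q}+K^2\lambda^{-2r}.$$
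Since $r>2$, a small $\varepsilon$ gives $P_{\chi,q}\in\mathcal A$.

**Simple sheets.** Here $g_1=f_q(z_j)$ for one index $j$, where $f_q$ is locally in $H^r$ and $f_q'\ne0$. Thus
$$P_{\chi,q}=|(f_q^{-1})'|\,Y_{\chi,q},\qquad Y_{\chi,q}\circ f_q=\int1_{U_q}\,\chi(g)\prod_{l\ne j}dz_l .$$
The integral lies in $H^r$, because smooth functions act on $H^r\cap L^\infty$ by composition. In one variable and for $r>\frac32$, the class $H^r$ is stable under composition with $H^r$ diffeomorphisms and their inverses (Inci et al., 2013). Hence $Y_{\chi,q}\in H^r$. The rougher factor $|(f_q^{-1})'|$ does not depend on $\chi$, and we now eliminate it.

**Elimination.** Take $\chi_l=\chi_0(x_1)\psi_l(x')$ for $1\le l\le\nu+1$. Here the real functions $\psi_l\in C_c^\infty(V')$ are linearly independent, and $\chi_0\in C_c^\infty(V_1)$ equals one on an open interval $I$.

The matrix $(Y_{\chi_l,q})$, indexed by $l$ and the simple sheets $q$, has more rows than columns. Near a point of $I$ where its rank is maximal, Cramer's rule gives a nontrivial relation between the rows whose coefficients are polynomials in the entries. Multiplying by a cutoff, we obtain $c_l\in H^r(\mathbb T)$, supported in $I$ and not all zero, with $\sum_lc_lY_{\chi_l,q}=0$ for every simple sheet. Consequently
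$$f:=\sum_lc_lP_{\chi_l}\in\mathcal A .$$

On the other hand, the definition of $p$ shows that, up to an element of $H^r$,
$$f=\delta\sum_\ell\ell^{-1}2^{-\alpha\ell}\cos(2\pi2^\ell x_1)\,d_\ell(x_1),\qquad d_\ell=\sum_lc_l\int b_\ell\psi_l .$$
The $d_\ell$ are bounded in $H^r$. Since $\sum_lc_l(x_1)\psi_l(x')$ is not zero, infinitely many $d_\ell$ equal one nonzero function $d$. Choose $k_0$ with $\hat d(k_0)\ne0$. Along those $\ell$,
$$\hat f(2^\ell+k_0)=\tfrac\delta2\,\ell^{-1}2^{-\alpha\ell}\,\hat d(k_0)+O(2^{-r\ell}).$$
Since $r>\alpha$, this contradicts $f\in\mathcal A$. ∎

## D Proof of Theorem 3

We first connect smoothness with approximation in the invertible class.

**Lemma D.1.** *Let $g\in C^{1+\gamma}\cap\mathcal H^r_{mix}$ be a diffeomorphism, and let $0<\gamma'<\gamma$. For some $B$ and all large $N$, there is $g_N\in\mathcal G_N^{inv}(\gamma',B)$ with $W_1(g_N\#\mu_D,g\#\mu_D)=O(N^{-r})$.*

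*Proof.* Let $u=\sum_{k\in\mathbb N^D}\Delta_ku$ be a smooth tensor product dyadic decomposition. Then $\|\Delta_ku\|_{C^{1+\gamma'}}=O(2^{-(\gamma-\gamma')|k|_\infty})$, which is summable. Define $g_N$ by keeping the blocks whose multiplier is supported in $\Gamma_N^D$. Then $g_N\to g$ in $C^{1+\gamma'}$, so $g_N$ is eventually a diffeomorphism. The omitted blocks vanish on $\Gamma^D_{c_1N}$ for some $c_1>0$, so $\|g-g_N\|_2=O(N^{-r})$. Now use (1). ∎

### D.1 Construction

Let $\gamma<\alpha-\frac12$ be positive and not an integer, so that $p\in C^\gamma\cap H^\alpha$. We use two published results.

- For a positive density $p\in C^\gamma(\mathbb T^D)$, there is $\psi\in C^{2+\gamma}(\mathbb T^D)$ with $I+\nabla^2\psi>0$ and $\det(I+\nabla^2\psi)=p$ (Caffarelli, 1992; Cordero-Erausquin, 1999).
- If $\psi\in C^{2+\gamma}$ solves $\mathcal F(\nabla^2\psi)=f$, where $\mathcal F$ is smooth and elliptic at $\psi$, and if $f\in H^s$ with $s>0$, then $\psi\in H^{s+2}$ (Bony, 1981; Meyer, 1981; see Taylor, 1991, Chapter 3).

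Thus $\nabla\psi\in H^{\alpha+1}$, and $g=(\mathrm{id}+\nabla\psi)^{-1}$ is a $C^{1+\gamma}$ generator of $p$.

Apply Lemma A.1 to a smooth dyadic decomposition of $\nabla\psi$ whose first block is a low-pass filter at a high level. The Jacobian matrices of the maps $F_{\ell,t}$ are then symmetric, bounded and uniformly positive definite, so the hypothesis holds. Hence $g\in H^{\alpha+1}\subset\mathcal H^{(\alpha+1)/D}_{mix}$. Since $\gamma$ can be taken arbitrarily close to $\alpha-\frac12$, Lemma D.1 gives the approximation bound. ∎

### D.2 Optimality

Let
$$\Lambda(t)=\sum_{\ell\ge1}\ell^{-1}2^{-\alpha\ell}\cos(2\pi2^\ell t),\qquad p_1(x)=1+\delta\sum_{i=1}^D\Lambda(x_i),$$
with $\delta>0$ small. Then $p_1\in\mathcal P^\alpha\cap C^{1/2}$. We take $p=(p_1+\theta)/Z$, where $\theta$ is a small trigonometric polynomial and $Z$ normalizes.

Let $\chi\ge0$ be smooth and not zero. The frequencies of $\Lambda$ are lacunary and $\hat\chi$ decays rapidly. So, for every $i$ and all large powers of two $K$,
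$$\Big|\int\chi(x)\,e(Kx_i)\,p(x)\,dx\Big|\gtrsim\frac{K^{-\alpha}}{\log K}.\tag{D.1}$$
We choose $\theta$ by counting parameters, in the spirit of the classical arguments on superpositions of functions of fewer variables.

**Lemma D.2.** *There are arbitrarily small $\theta$ with the following property. If a $C^1$ diffeomorphism $g$ generates $p$, then there are $z_0$ and $i$ such that $\partial_jg_i(z_0)\ne0$ for all $j\in[D]$.*

*Proof.* Let $\nu=2(D^2+D)+3$, $Q=\nu^D$ and $P=(D^2+D)\nu^{D-1}+1$. Then $Q>2P$. Let $\Theta$ be the space of real trigonometric polynomials of degree at most $Q$ in each variable. Products of factors $1-\cos2\pi(x_j-y_j)$ show that $\Theta$ interpolates arbitrary values at any $Q$ distinct points.

Suppose the conclusion fails for some small $\theta\in\Theta$ and some $g$. For each $i$, the finitely many closed sets $\{\partial_jg_i=0\}$ cover the torus, so within any open set one of them has interior. Treating $i=1,\dots,D$ in turn, we find an open box on which each $g_i$ is independent of some variable $z_{j(i)}$.

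Take a rational product grid in this box, with $\nu$ points on each axis. On the grid, $g_i$ and its $D$ partial derivatives are described by $(D+1)\nu^{D-1}$ numbers. Collect these numbers for all $i$, together with $Z$, in a vector $\omega\in\mathbb R^P$. At the $Q$ grid points, the change of variables formula reads
$$\theta(g(z))=\frac Z{|\det\nabla g(z)|}-p_1(g(z)).$$
This is a linear system $E(\omega)\theta=b(\omega)$.

The vector $\omega$ lies in the open set where the image points are distinct and the determinants are nonzero. On that set, $E$ is smooth and has rank $Q$, and $b$ is locally $C^{1/2}$. Locally in $\omega$, the solutions are therefore parametrized by $(\omega,y)$ with $y\in\mathbb R^{\dim\Theta-Q}$, through a map that is $C^{1/2}$ in $\omega$ and affine in $y$.

The image of a compact set of parameters is covered by $O(\epsilon^{-2P-\dim\Theta+Q})$ balls of radius $\epsilon$. Since $Q>2P$, it is a null set in $\Theta$. Countably many such sets, over all patterns $j(\cdot)$, contain every $\theta$ for which the conclusion fails. ∎

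Fix such a $\theta$. Given a $C^1$ diffeomorphism $g$ that generates $p$, take $z_0$ and $i$ from Lemma D.2. Choose a smooth $\kappa$ that equals one on a ball $U$ around $z_0$ and is supported where all $\partial_jg_i\ne0$. Choose a nonzero $\chi\in C_c^\infty(g(U))$ with $\chi\ge0$, and put $\varphi(x)=\chi(x)e(Kx_i)$. If $g'$ is close to $g$ in $C^1$, then $\varphi(g')=\kappa\,\varphi(g')$, and the $|\partial_jg_i'|$ are uniformly bounded below on $\operatorname{supp}\kappa$. We use Lemma A.3 with these choices and $J=[D]$.

**Proof of (2).** Write $M=M_\gamma$. Suppose that $g_N\in\mathcal G_N^{inv}(\gamma,B)$ satisfy $W_1(g_N\#\mu_D,p)<N^{-\sigma}$ along a sequence $N\to\infty$. Passing to a subsequence, we may assume that the linear parts agree and that $g_N\to g$ in $C^1$. Then $g$ generates $p$. The $g_N$ are homeomorphisms of the torus, so $|\det A|=1$. By Lemma A.2, $g$ is a diffeomorphism. Choose $\kappa$ and $\chi$ for $g$ as above.

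Let $K$ be the least power of two with $\lambda^{D/M}>N$, so that $K\asymp N^{M/(D(1-\varepsilon))}$. In the decomposition of $g_N$, every $u_S$ with $|S|\ge D/M$ vanishes, because its frequencies satisfy $\prod_j\langle\xi_j\rangle>\lambda^{|S|}>N$. No $M$ of the remaining sets cover $[D]$. So the middle term in Lemma A.3 is zero, and (A.2) gives
$$\Big|\int\varphi(g_N)\Big|\lesssim K^{-Q}+(K\lambda^{-1-\gamma})^{M+1}$$
for every $Q$. Since $(M+1)\gamma>\alpha$, this is $o(K^{-\alpha}/\log K)$ when $\varepsilon$ is small.

The function $\varphi$ has Lipschitz constant $O(K)$. Comparing with (D.1), we get
$$W_1(g_N\#\mu_D,p)\gtrsim\frac{K^{-\alpha-1}}{\log K}\asymp\frac{N^{-M(\alpha+1)/(D(1-\varepsilon))}}{\log N}.$$
For small $\varepsilon$, this contradicts $\sigma>M(\alpha+1)/D$.

**Exact generators in $C^{1+\gamma}$.** An injective generator of $p$ in $C^{1+\gamma}\cap\mathcal H^r_{mix}$ is a diffeomorphism by Lemma A.2. For $\gamma'$ slightly below $\gamma$ we have $M_{\gamma'}=M_\gamma$. Lemma D.1 and (2) now give $r\le M_\gamma(\alpha+1)/D$.

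**Exact generators with no Hölder assumption.** Suppose that an injective generator of $p$ lies in $\mathcal H^r_{mix}$ with $r>\frac\alpha D+\frac32$. Then it is a $C^{1+\gamma}$ diffeomorphism for some $\gamma>0$. Apply Lemma A.3 with $M=D-1$ and the third bound in (A.2). Every product in the middle term has $\sum_l|S_l|\ge D$, so for small $\varepsilon$,
$$\Big|\int\varphi\,p\Big|\lesssim K^{-Q}+\big(K\lambda^{1/2-r}\big)^D .$$
Since $(r-\frac32)D>\alpha$, this contradicts (D.1) when $\varepsilon$ is small. ∎

## E Proof of Theorem 4

The triangle inequality and the definition of $\hat g_n$ give
$$W_1(\hat g_n\#\mu_{D+1},p)\le\inf_{g\in\mathcal G_N}W_1(g\#\mu_{D+1},p)+2W_1(\tilde p_n,p)+\frac1n .$$
By Theorem 1 and (1), the first term is $O(N^{-\alpha-1/D})$, uniformly on $\mathcal P^\alpha(L,c)$.

A $1$-Lipschitz function has $\|\nabla f\|_2\le1$. Each empirical Fourier coefficient has variance at most $1/n$, and $|\xi|>N^{1/D}$ outside $\Gamma_N^D$. Hence
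$$\mathbb E\,W_1(\tilde p_n,p)^2\lesssim\frac1n\sum_{\xi\in\Gamma_N^D\setminus\{0\}}|\xi|^{-2}+L^2N^{-2\alpha-2/D}.$$

Group the frequencies into the dyadic blocks $k=a+\ell(1,\dots,1)$ of Section B.1. By (B.1), one block contributes to the sum at most a constant times
$$2^{|k|-2|k|_\infty}\le2^{(1-2/D)|k|}\,2^{-\frac{2|a|}{D(D-1)}} .$$
Only blocks with $2^{|k|}\le N$ occur. Summing first over $\ell$ and then over $a$ gives $O(N^{1-2/D})$, because $D\ge3$. The choice $N\asymp n^{1/(2\alpha+1)}$ yields the upper bound.

The lower bound is the Fano argument of Ding et al. (2020, Theorem 2), applied to the family (B.7) with $p=1$ and $K\asymp n^{1/(D(2\alpha+1))}$. For small $\delta$, these densities lie in $\mathcal P^\alpha(L,c)$. The Kullback–Leibler divergences between their $n$-fold products are $O(n\delta^2K^{-2\alpha D})=O(\delta^2K^D)$. The family contains $\exp(c_1K^D)$ members at mutual distance $\gtrsim\delta K^{-\alpha D-1}$. For small $\delta$, Fano's lemma bounds the minimax risk below by a constant times
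$$K^{-\alpha D-1}\asymp n^{-\frac{\alpha+1/D}{2\alpha+1}}.\qquad∎$$
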